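# Bias-Eliminated PnP Revisited: A Short Proof of √n-Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof that the bias-eliminated perspective-n-point (PnP) estimator of Zeng et al. is $\sqrt n$-consistent. Specifically, we show that the estimated camera matrix is, up to a scale that pose recovery discards, a fixed polynomial in one sample average. The mean of this average is exactly its noise-free value, so a single variance bound finishes the argument. No noise expansion, centroid correction, or perturbation of a matrix inverse is needed. The hypotheses make explicit the moment and nondegeneracy conditions on which the original proof relies. Separately, we show that Gaussian pixel noise alone cannot replace the moment condition.

## I. Introduction

The PnP problem asks for the pose of a calibrated camera, given $n$ points in space and their images. In stereo visual odometry (VO), the points are triangulated in a keyframe and are therefore noisy. Their noise enters the regressor of the linear PnP equations, and ordinary least squares retains a bias however many points are used.

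Zeng et al. [1] remove this bias by subtracting the point covariances from the normal matrix. Their main theorem [1, Theorem 1] states that the resulting pose has error $O_p(1/\sqrt n)$. The proof expands both sides of the normal equations in the noise, bounds the resulting terms, and perturbs the matrix inverse. Carrying this out in full takes some bookkeeping, because every row of the regressor contains the noisy centroid of all the points.

This paper avoids the expansion. We average first and center afterwards, which keeps the summands independent and makes the bias correction exact. We then treat the denominator in Cramer's rule as part of the arbitrary scale of the camera matrix. The paper makes two contributions:

- A complete proof of the theorem is given for the same estimator, including pose recovery and projection onto $\mathrm{SO}(3)$. Its main tools are Cramer's rule and Chebyshev's inequality.
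- The theorem is stated in [1] without hypotheses, while its proof assumes unbiased 3D points with known covariances. We show that the conclusion fails if this model is replaced by exact triangulation of Gaussian pixels. This result is not used in the consistency proof.

**Notations:** We write $[v]_{i:j}$ for entries $i$ through $j$ of a vector $v$, and $v^h=[v^\top,1]^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbols $\otimes$, $\operatorname{adj}$, and $e_k$ denote the Kronecker product, the adjugate, and the $k$-th standard basis vector of $\mathbb R^{12}$. A superscript $o$ marks a noise-free quantity.

## II. Related work

Correcting a normal matrix by the covariance of the regressor noise is classical in errors-in-variables regression [2]. Kukush et al. [3] applied this idea to the fundamental matrix. For PnP with exact 3D points and noisy images, CPnP [4] gave the bias-eliminated solver whose linear system and pose recovery are used in [1]. Its consistency proof also proceeds by noise expansion. We know of no proof of the present theorem other than the one in [1].

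The closest argument to ours is that of [5] for the essential matrix. It uses one bias-corrected Gram matrix and a scale-invariant recovery, but its estimator is an eigenvector rather than the solution of a centered linear system.

Our individual tools are standard. The uncentered rows below are those of the direct linear transformation [6]. Regarding an estimator as a smooth function of sample moments is the delta method [7, Chapters 3–4]. Adjugates appear in closed-form pose computations, for example in [8]. What we add is the observation that they reduce the estimator of [1], centroid included, to a polynomial in one unbiased average.

Finally, triangulation and linearized error propagation are known to introduce bias [9]. Section V-B works out the effect of exact triangulation on this particular estimator.

## III. Estimator overview

Let $(R^o,t^o)\in\mathrm{SO}(3)\times\mathbb R^3$ be the pose of the current frame, with $R^o=[r_1,r_2,r_3]^\top$ and $t^o=[t_1,t_2,t_3]^\top$. The scene points $p_i^o\in\mathbb R^3$ have depths $s_i>0$ and images $z_i\in\mathbb R^2$ given by

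$$
R^op_i^o+t^o=s_iz_i^h. \tag{1}
$$

As in [1], we observe $z_i$ and a noisy version $p_i$ of $p_i^o$, with covariance $\Sigma_i$. Put $\bar p=\frac1n\sum_i p_i$ and

$$
\begin{aligned}
H_i&=\big[-z_i\otimes(p_i-\bar p)^\top,\ I_2\otimes p_i^{h\top}\big],\\
G_i&=\big[-z_i\otimes\Sigma_i^{1/2},\ I_2\otimes[\Sigma_i^{1/2},0_{3\times1}]\big].
\end{aligned}
$$

Stack the $H_i$ into $H$ and the $z_i$ into $d$. The bias-eliminated solution of [1] is

$$
\hat\theta=M^{-1}\frac{H^\top d}{n},\qquad M=\frac1n\sum_{i=1}^n\big(H_i^\top H_i-G_i^\top G_i\big). \tag{2}
$$

The pose is recovered by [4, (14)–(17)], which read as follows. For a $3\times4$ matrix $P$ whose left $3\times3$ block $A$ is invertible, let $\nu(P)=P/\sqrt[3]{\det A}$. Set

$$
\hat P=\begin{bmatrix}
[\hat\theta]_{4:6}^\top&[\hat\theta]_7\\
[\hat\theta]_{8:10}^\top&[\hat\theta]_{11}\\
[\hat\theta]_{1:3}^\top&1-\bar p^\top[\hat\theta]_{1:3}
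\end{bmatrix},\qquad
[\tilde R,\hat t^{\rm BE}]=\nu(\hat P), \tag{3}
$$

and let $\hat R^{\rm BE}$ be a rotation nearest to $\tilde R$. Note that $\nu$ is unchanged when its argument is multiplied by a nonzero scalar.

By *noise-free data* we mean $p_i=p_i^o$ and $\Sigma_i=0$. Let $\bar s=r_3^\top\bar p^o+t_3$ be the mean depth, and let $\theta^o=[r_3^\top,r_1^\top,t_1,r_2^\top,t_2]^\top/\bar s$. By (1),

$$
H_i^o\theta^o=\big(-(s_i-\bar s)z_i+s_iz_i\big)/\bar s=z_i.
$$

Hence, if $M^o=H^{o\top}H^o/n$ is invertible, noise-free data give $\hat\theta=\theta^o$ and

$$
\hat P=[R^o,t^o]/\bar s. \tag{4}
$$

## IV. Consistency analysis

### A. Assumptions

We regard $p_i^o$ and $z_i$ as deterministic.

**Assumption 1.** The $p_i$ are independent, with means $p_i^o$ and covariances $\Sigma_i$. There is a constant $K$ such that, for all $n$,

$$
\frac1n\sum_{i=1}^n(2+\|z_i\|^2)^2\,\mathbb E\|p_i^h\|^4\le K.
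$$

**Assumption 2.** There is a constant $c>0$ such that $\det M^o\ge c$ for all large $n$.

These spell out the model used in the proof in [1]. That proof takes the point errors to have mean zero and covariance $\Sigma_i$. It applies a lemma on independent variables of bounded variance to terms quadratic in the errors, which calls for fourth moments. The bound in Assumption 1 holds whenever the features and the fourth moments of the errors are bounded, and it asks for this only on average. The expansion of the inverse in [1] requires $(M^o)^{-1}$ to stay bounded, which implies Assumption 2.

We do not assume Gaussian or identically distributed errors, nor that $M^o$ converges.

### B. Consistency of bias-eliminated PnP

**Definition 1 ($\sqrt n$-consistency).** We write $X_n=O_p(a_n)$ if $\limsup_n\mathbb P(\|X_n\|>Ba_n)\to0$ as $B\to\infty$. An estimator is $\sqrt n$-consistent if it is defined with probability tending to one and its error is $O_p(1/\sqrt n)$.

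**Theorem 1.** *Under Assumptions 1 and 2, the estimator (2)–(3) is $\sqrt n$-consistent:*

$$
\hat R^{\rm BE}-R^o=O_p(1/\sqrt n),\qquad \hat t^{\rm BE}-t^o=O_p(1/\sqrt n).
$$

*Proof.* Put $C_i=[-z_i,I_2]$, $L_i=C_i\otimes p_i^{h\top}$, and $F_i=C_i\otimes[\Sigma_i^{1/2},0_{3\times1}]$. Define the $12\times12$ matrix

$$
S=\frac1n\sum_{i=1}^n\big(L_i^\top L_i-F_i^\top F_i\big)
=\frac1n\sum_{i=1}^n C_i^\top C_i\otimes
\begin{bmatrix}p_ip_i^\top-\Sigma_i&p_i\\ p_i^\top&1\end{bmatrix}, \tag{5}
$$

and let $S^o$ be its value on noise-free data.

*Step 1: Up to scale, $\hat P$ is a polynomial in $S$.* The centroid is part of $S$, namely $\bar p=[Se_8]_{5:7}$. With

$$
T=\begin{bmatrix}I_3&0\\-\bar p^\top&0\\0&I_8\end{bmatrix}\in\mathbb R^{12\times11},
$$

we have $L_iT=H_i$, $F_iT=G_i$, $L_ie_4=-z_i$, and $F_ie_4=0$. Therefore

$$
M=T^\top ST,\qquad H^\top d/n=-T^\top Se_4. \tag{6}
$$

Cramer's rule gives $(\det M)\hat\theta=-\operatorname{adj}(T^\top ST)\,T^\top Se_4$. In view of (3), there are thus polynomial maps $D$ and $N$, independent of $n$ and of the data, such that

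$$
\det M=D(S),\qquad \hat P=N(S)/D(S)\quad\text{whenever }D(S)\ne0. \tag{7}
$$

*Step 2: $S$ is close to $S^o$.* Since $\mathbb Ep_i=p_i^o$ and $\mathbb E[p_ip_i^\top]-\Sigma_i=p_i^op_i^{o\top}$, equation (5) gives $\mathbb ES=S^o$. Assumption 1 says that $\frac1n\sum_i\mathbb E\|L_i\|^4\le K$. Independence and Jensen's inequality give, respectively,

$$
\mathbb E\|S-S^o\|^2\le\frac1{n^2}\sum_{i=1}^n\mathbb E\|L_i\|^4\le\frac Kn,
\qquad
\|S^o\|\le\frac1n\sum_{i=1}^n\|\mathbb EL_i\|^2\le\sqrt K.
$$

By Chebyshev's inequality, $S-S^o=O_p(1/\sqrt n)$. Polynomials are Lipschitz on bounded sets, so $D(S)-D(S^o)$ and $N(S)-N(S^o)$ are $O_p(1/\sqrt n)$ as well. As $D(S^o)\ge c$, the matrix $M$ is invertible with probability tending to one.

*Step 3: The scale drops out.* By (4) and (7), $N(S^o)=\beta[R^o,t^o]$, where $\beta=D(S^o)/\bar s\ge c/(\sqrt K+|t_3|)$. Hence

$$
[\tilde R,\hat t^{\rm BE}]=\nu\big(N(S)/\beta\big)
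=\nu\big([R^o,t^o]+O_p(1/\sqrt n)\big)
=[R^o,t^o]+O_p(1/\sqrt n),
$$

because $\nu$ is defined and smooth near $[R^o,t^o]$ and fixes that point. Finally, $\hat R^{\rm BE}$ is at least as close to $\tilde R$ as $R^o$ is, so $\|\hat R^{\rm BE}-R^o\|\le2\|\tilde R-R^o\|$. ∎

Note that the theorem also holds with an estimated noise level. Suppose each $\Sigma_i$ is multiplied by $\kappa=\hat\sigma^2/\sigma^2$, where $\hat\sigma^2$ is any $\sqrt n$-consistent estimate of the pixel variance $\sigma^2>0$. Since $\|F_i\|^2\le\mathbb E\|L_i\|^2$, this changes $S$ by at most $|\kappa-1|\sqrt K=O_p(1/\sqrt n)$, and the rest of the proof is the same.

Random scenes are covered by conditioning. The constants depend only on $K$, $c$, and the true pose, so it suffices that the assumptions hold given the scene, on an event whose probability tends to one.

## V. Discussion

### A. Comparison with the original proof

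The table lists the steps of the proof in [1], where $\Delta H=H-H^o$ and $G=\frac1n\sum_iG_i^\top G_i$, and what replaces them.

| Step in [1] | Here |
|---|---|
| Bound $\Delta H^\top d/n$, the cross terms $H^{o\top}\Delta H/n$, and $\Delta H^\top\Delta H/n-G$ | One variance bound for $S$ |
| Verify that $G$ cancels the quadratic noise terms | $\mathbb ES=S^o$, read off from (5) |
| Expand the inverse of the perturbed normal matrix | Its determinant is a scale, which $\nu$ discards |
| Transfer the rate from $\hat\theta-\theta^o$, where $\theta^o$ varies with $n$ | Smoothness of $\nu$ near one fixed point |

Two further points need additional arguments on the original route. First, the rows of $\Delta H$ share the error in $\bar p$. They are dependent, so the centroid terms must be split off before a lemma on independent variables applies. Here $\bar p$ is just three entries of $S$.

Second, [1] passes from $\hat\theta$ to the pose by continuity, which alone does not preserve a rate. Step 3 supplies the rate without differentiating a singular value decomposition.

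### B. Role of the moment assumption

In the pipeline of [1], $p_i$ is triangulated from right and left keyframe images $x_i,y_i$. For a stereo baseline $(I_3,t_0)$ with $t_0\ne0$, its formulas are

$$
p_i=\arg\min_p\ \|y_i^h\times p\|^2+\|x_i^h\times(p-t_0)\|^2,\qquad \Sigma_i=\hat\sigma^2J_iJ_i^\top. \tag{8}
$$

Here $J_i$ is the Jacobian of $p_i$ with respect to $(x_i,y_i)$, which we evaluate at the measured images. As [1] notes, this covariance is a first-order approximation. One may ask whether Theorem 1 holds for (8) itself, with Gaussian pixel noise in place of Assumption 1. It does not.

**Proposition 1.** *Let the scene points be i.i.d., with $x_i^o,y_i^o,z_i$ bounded and $z_i$ not almost surely constant. Let $x_i,y_i$ carry independent $\mathcal N(0,\sigma^2I_2)$ noise with $\sigma>0$, and let $\hat\sigma\to\sigma$ in probability. Under (8), for every $B$, the probability that $\hat t^{\rm BE}$ is defined and has norm at most $B$ tends to zero.*

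*Proof.* Drop the index $i$, and put $a=y^h$, $b=x^h$, $\delta=b-a$, and $w=a\times\delta$. Then $\|w\|\ge\|\delta\|>0$ almost surely. The objective in (8) is a weighted sum of squared distances to two lines, so its minimizer lies on their common perpendicular. This gives

$$
p=q+\frac{(t_0\times\delta)^\top w}{\|w\|^2}\,a+\frac{\|b\|^2}{\|a\|^2+\|b\|^2}\,\frac{t_0^\top w}{\|w\|^2}\,w,
\qquad q=\frac{(t_0\times a)^\top w}{\|w\|^2}\,a. \tag{9}
$$

In particular, $\|q\|\le\|t_0\|\|a\|^2/\|\delta\|$ and $\|p-q\|\le2\|t_0\|\|a\|$.

First, we show that the second moments diverge. Given $p^o$, the pair $(y,x-y)$ is a nondegenerate Gaussian vector with bounded mean. For fixed $u\ne0$ and almost every $y$, the function $\delta\mapsto u^\top q$ is homogeneous of degree $-1$ and not identically zero. In the plane, $\|\delta\|^{-1}$ is integrable near zero and $\|\delta\|^{-2}$ is not. Hence $\mathbb E\|p\|<\infty$, while $\mathbb E[(u^\top p)^2\mid p^o]=\infty$.

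The kernel of $C=[-z,I_2]$ is spanned by $[1,z^\top]^\top$. So for any nonzero $3\times3$ matrix $A$, we have $CA\ne0$ with positive probability, and $\mathbb E\|CAp\|^2=\infty$. The matrices $\mathbb E[(C^\top C\otimes pp^\top)\mathbf 1_{\{\|p\|\le\ell\}}]$ therefore increase to infinity in every direction as $\ell\to\infty$, and do so uniformly by compactness of the unit sphere. The law of large numbers for each $\ell$ now gives

$$
\lambda_{\min}(V)\to\infty\ \text{ almost surely},\qquad V=\frac1n\sum_{i=1}^n C_i^\top C_i\otimes p_ip_i^\top. \tag{10}
$$

Second, we show that the correction overshoots. Replace $\delta$ by $\tau\delta$ with $y$ fixed, and let $g=J[(x-y)^\top,0,0]^\top$ be the derivative of $p$ at $\tau=1$. The first term of (9) contributes $-q$, and the second is constant. The third varies only through its weight, whose derivative $2\|a\|^2b^\top\delta/(\|a\|^2+\|b\|^2)^2$ is bounded. Thus $\|p+g\|\le c_1\|a\|$ for a constant $c_1$, and

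$$
pp^\top\preceq2\|\delta\|^2JJ^\top+2c_1^2\|a\|^2I_3.
$$

Use this when $\|\delta\|\le\sigma/4$, and use the bounds following (9) otherwise. On the event $\hat\sigma\ge\sigma/2$, we obtain $2pp^\top\preceq\Sigma+c_2\|a\|^4I_3$ for a constant $c_2$. Consequently,

$$
W:=\frac1n\sum_{i=1}^n C_i^\top C_i\otimes(\Sigma_i-p_ip_i^\top)\succeq V-O_p(1)I_9,
$$

and $\lambda_{\min}(W)\to\infty$ in probability by (10).

Finally, $-W$ is a principal submatrix of $S$, and all other entries of $S$ are $O_p(1)$ because $\mathbb E\|p\|<\infty$. The block of $M$ on the indices $\{7,11\}$ is $I_2$. Eliminating these two unknowns from (2) and using the algebraic identity (6) leaves

$$
\big(-W+O_p(1)\big)\,\xi=O_p(1),
$$

where $\xi$ lists the nine entries of the left block $\hat A$ of $\hat P$. Thus, on the event that the estimator is defined, $\hat A\to0$ and $\hat P_{34}\to1$ in probability. It follows that $|[\hat t^{\rm BE}]_3|=|\hat P_{34}|/|\det\hat A|^{1/3}$ diverges in probability. ∎

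This divergence comes from measured disparities near zero, whose density carries the factor $\exp(-\|x^o-y^o\|^2/(4\sigma^2))$. In the simulations of [1], that factor is at most $e^{-25}$. Proposition 1 therefore does not conflict with the reported experiments. It shows that the asymptotic theorem must be read in a model for the 3D errors, as both proofs do.

## VI. Conclusion

In this paper, we reproved the $\sqrt n$-consistency of the bias-eliminated PnP estimator of [1]. Up to scale, its camera matrix is a polynomial in one average whose mean is the noise-free value. One variance bound and the scale invariance of pose recovery then give the rate for both rotation and translation. We also showed that the moment model behind the theorem cannot be replaced by exact triangulation under Gaussian pixel noise.
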